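\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\safe}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Physics-informed Risk Estimation Is Quasi-Polynomial in the Dimension for Lipschitz Diffusions That Rarely Fail Early}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed learning estimates long-term risk probabilities from sampled failures and a model of the dynamics. Existing guarantees do not say whether the model saves samples when the state dimension $d$ is large. In this paper, we show that the saving can be nearly exponential. We consider nonlinear systems with Lipschitz drift, additive isotropic noise, and an initial law that is a Lipschitz image of a Gaussian. The safe set is unknown and arbitrary, except that failure before a fixed time $t_0$ must be unlikely. Given the model, $d^{O(\log(1/\eps))}$ binary labels determine the risk map to root-mean-square error $\eps$ whenever $\log(1/\eps)\le d$. We find the exact leading constant in the exponent as $\eps\to0$ with $\log(1/\eps)=d^{o(1)}$, and show that affine systems are the hardest. Without the model, error of order $d^{-3/2}$ can require $2^{\Omega(d)}$ trajectories, even for a known half-space as safe set. We also give an algorithm whose sample size and running time are quasi-polynomial in $d/\eps$ and the size of the drift and initial state. It is a linear regression on moments of short simulated rollouts, and it also applies when the noise enters through a fixed number of integrators.
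\end{abstract}

\noindent\textbf{Keywords:} Stochastic safe control; physics-informed learning; risk probability estimation; sample complexity.

\section{Introduction}

Many safe controllers for stochastic systems need a map from the current state to the probability of a later failure. \citet{wang2023} introduced the Physics-Informed Probability Estimator (PIPE), which learns this map by fitting Monte Carlo (MC) data while penalizing the residual of the governing partial differential equation (PDE). The dynamics enter their loss through the PDE, and the safe set enters through the data. They observed large savings in samples on systems with up to four states, and left high-dimensional systems for future work. Three difficulties stand in the way of a theory for that case.
\begin{itemize}
\item \textit{A PDE seems to save only one dimension.} Its solutions are parameterized by boundary data, which are themselves functions of many variables. For constant-coefficient elliptic and hyperbolic equations, exact physics improves the minimax rate only from that of dimension $d$ to that of dimension $d-1$ \citep{doumeche2026}.

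\item \textit{No basis is available for nonlinear systems.} For isotropic linear systems with Gaussian initial states, the risk is governed by an operator that Hermite polynomials diagonalize. With only a Lipschitz bound on the drift, risk maps have few bounded derivatives and no known expansion.

\item \textit{Standard discretizations are exponentially large.} A bound on the number of samples has limited use if the estimator needs a mesh of the state space.
\end{itemize}

We overcome these difficulties for systems with Lipschitz drift and additive isotropic noise, started from a Lipschitz image $\mu$ of a Gaussian law. Errors are measured in $L^2(\mu)$. The only condition on the safe set is that the risk up to a fixed time $t_0$ is small compared with the target error $\eps$.

Our first result identifies the number $N_*$ of labels that a learner with the model needs in the worst case:
\begin{equation}\label{eq:main}
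\log N_*=(1+o(1))\,\frac{\log d\cdot\log(1/\eps)}{\log(1/\rho)}
\qquad\text{as }\eps\to0\text{ with }\log(1/\eps)=d^{o(1)} .
\end{equation}
Here $\rho<1$ is an explicit function of $t_0$, the noise level, the initial spread and the expansion rate of the drift. Nonlinearity has no effect on this leading term. Second, we show that a learner without the model needs $2^{\Omega(d)}$ trajectories in the worst case at $\eps=cd^{-3/2}$, an accuracy at which $d^{O(\log d)}$ labels suffice with the model. Third, we give an algorithm that runs in quasi-polynomial time when the drift at the origin and the initial state have polynomial size. It also covers systems in which the noise acts only through a chain of integrators of fixed length.

\section{Related Works}

\subsection{Stochastic safe control}
Long-term risk probabilities solve convection-diffusion equations \citep{chern2021}. The guarantees for PIPE and its successors bound the error in terms of the PDE residual and the boundary misfit, or establish convergence \citep{wang2023,wang2024,hoshino2026}. They do not determine how the number of samples grows with the dimension. \citet{wang2023} also point out that a network without physics is unconstrained away from its data. We compare the two settings by a lower bound that holds for every learner and allows data anywhere.

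\subsection{Rare event simulation}
Subset simulation and related methods reduce the cost of estimating one small probability \citep{au2001}. For finite Markov chains, \citet{cheng2024} prove that enforcing the Bellman equation can be exponentially more efficient than MC at a given relative accuracy. The obstacle in these works is rarity. Ours is dimension, and we seek an entire risk map to absolute accuracy.

\subsection{Physics-informed learning}
Physics-informed networks add a PDE residual to a regression loss \citep{raissi2019}. Minimax rates are known in fixed dimension for constant-coefficient elliptic and hyperbolic equations \citep{doumeche2026}, and for operators that share an eigenbasis with a kernel \citep{gogolashvili2026}. In high dimension, \citet{berner2020} obtain polynomial sample bounds for Kolmogorov equations with affine coefficients and payoffs that small networks can approximate. We allow nonlinear drift, place no complexity bound on the safe set, and also bound the running time.

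\subsection{Low-degree learning and low-rank operators}
Polynomial regression learns noise-stable functions of a Gaussian vector \citep{klivans2008}. For Lipschitz functions the necessary degree is of order $\eps^{-2}$ \citep{bizeul2025}. For bounded functions smoothed by the Ornstein--Uhlenbeck operator, Hermite expansion gives degree $O(\log(1/\eps))$; see \citet[Proposition 4.1]{diakonikolas2026}. This is the isotropic linear case of our upper bounds and the closest earlier result. It does not extend to Lipschitz drift, since Theorem~\ref{thm:free} rules out any small basis chosen without the model. For nonlinear diffusions in fixed dimension, decay of the singular values of the transition operator is used by \citet{loffler2021}.

Several ideas in our proofs have earlier sources. \citet{milman2018} compares spectra with the Gaussian one through Lipschitz maps. Integrating a Poincar\'e inequality along a diffusion bounds the maximal correlation \citep{klartag2025,liang2025}, which corresponds to degree zero in Lemma~\ref{lem:mehler}. Alternating a gradient estimate with a coarse approximation is the method of \citet{bebendorf2003} for elliptic equations in fixed dimension. Conditioning on a Gaussian observation is stochastic localization \citep{eldan2013}, which \citet{chandrasekaran2026} connect with low-degree learning. To our knowledge, the dimension-free inequalities of Lemmas~\ref{lem:mehler} and~\ref{lem:poly} are new.

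\section{Problem Formulation}

We fix a feedback controller and study the closed-loop system
\begin{equation}\label{eq:sde}
dx_t=f(x_t)\,dt+\sigma\,dw_t,\qquad x_t\in\R^d,
\end{equation}
where $w$ is a standard Wiener process and $\sigma>0$. More generally, a \emph{system of order $r$} has state $x=(x^1,\dots,x^r)\in\R^d$, made of $r$ blocks of equal size, and dynamics
\begin{equation}\label{eq:chain}
dx^i_t=x^{i+1}_t\,dt\quad(i<r),\qquad dx^r_t=f(x_t)\,dt+\sigma\,dw_t .
\end{equation}
Order $1$ is \eqref{eq:sde}, and order $2$ describes a mechanical system with random forcing.

\begin{assumption}\label{ass}
The drift is smooth with bounded derivatives of every positive order, and $\|\nabla f\|_{\rm op}\le L$ for some $L>0$. The initial state is $x_0=\Psi(\xi)$, where $\xi\sim\cN(0,I_d)$ is independent of $w$, and $\Psi$ is $C^1$ with $\|\nabla\Psi\|_{\rm op}^2\le v$ for some $v>0$. When $r=1$, we also fix $\ell\in[-L,L]$ with $e^\top\nabla f(x)e\le\ell|e|^2$ for all $x,e$. The choice $\ell=L$ is always allowed.
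\end{assumption}

Assumption~\ref{ass} is in force throughout. The size of the higher derivatives of $f$ never enters our bounds. Gaussian laws and uniform laws on boxes are admissible initial laws. We write $\mu_t$ for the law of $x_t$, $\mu=\mu_0$, and $P_tg(x)=\E[g(x_t)\mid x_0=x]$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. We fix a time $t_0>0$. Positive constants $c,C$ may change from line to line, and depend only on $(L,\sigma,v,t_0,r)$ unless stated otherwise. They never depend on $d$.

\begin{definition}[Risk probability]
For a closed safe set $\safe\subset\R^d$, the risk at horizon $T$ is
\[
F(x,T)=\pr(x_t\notin\safe\text{ for some }t\in[0,T]\mid x_0=x).
\]
\end{definition}

\begin{definition}[Delayed risk and early failure level]
For $T\ge t_0$, the delayed risk is
\[
F_*(x,T)=\pr(x_t\notin\safe\text{ for some }t\in[t_0,T]\mid x_0=x).
\]
The early failure level is $\eta=\|F(\cdot,t_0)\|_\mu$.
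\end{definition}

The Markov property and a union bound give
\begin{equation}\label{eq:markov}
F_*(\cdot,T)=P_{t_0}g\ \text{ with }\ g=F(\cdot,T-t_0)\in[0,1],\qquad \|F(\cdot,T)-F_*(\cdot,T)\|_\mu\le\eta .
\end{equation}

\begin{remark}
A logarithmic margin makes $\eta$ small. The largest deviation of one coordinate from its mean during $[0,t_0]$ has expectation at most $C$ and is a $C$-Lipschitz function of the Gaussian input $(\xi,w)$. By Gaussian concentration and a union bound, $\eta\le\eps$ once $\safe$ contains the cubes of half-width $C\sqrt{\log(2d/\eps)}$ around $\E x_t$ for $t\le t_0$. Also, our upper bounds use nothing about $g$ except $0\le g\le1$. The model therefore has to be correct only on $[0,t_0]$, provided the later outcome depends on the past only through $x_{t_0}$.
\end{remark}

The data come from $N$ independent trajectories. Each contributes its initial state $x^{(i)}\sim\mu$ and a label $Y_i(T)\in\{0,1\}$ that records whether it left $\safe$ by time $T$. A \emph{physics-informed learner} knows $f$, $\sigma$ and $\Psi$, but not $\safe$. Our goal is to determine how many labels and how much computation it needs to make $\|\hat F-F(\cdot,T)\|_\mu$ small, and to compare it with a learner that does not know $f$.

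\section{Proposed Method}\label{sec:method}

In this section, we define two estimators. For system \eqref{eq:sde}, every function $u(x,t)=P_tg(x)$ satisfies
\[
\frac{\partial u}{\partial t}-f\cdot\nabla u-\frac{\sigma^2}{2}\Delta u=0,
\]
which is the equation whose residual PIPE penalizes. We use the equation to construct features, and use the data only to fit their coefficients. The first estimator is designed to save labels and the second to save computation.

\paragraph{Projection estimator.}
Let $r=1$, and fix integers $k$ and $J$. Divide $[0,t_0]$ into $J$ equal cells. Let $Z\in\R^{(J+1)d}$ consist of $\xi$ and the normalized increments of $w$ over the cells. Define
\begin{equation}\label{eq:V}
\mathcal W=\big\{\E[q(Z)\mid x_{t_0}=\cdot\,]:\ q\text{ a polynomial of degree at most }k\big\},\qquad V=P_{t_0}\mathcal W .
\end{equation}
With an orthonormal basis $\varphi_1,\dots,\varphi_M$ of $V\subset L^2(\mu)$, the estimator is
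\begin{equation}\label{eq:proj}
\hat F(x,T)=\sum_{j=1}^M\varphi_j(x)\,\frac1N\sum_{i=1}^N\varphi_j(x^{(i)})\,Y_i(T).
\end{equation}

\paragraph{Moment estimator.}
The space $V$ involves conditioning on the final state, which we do not know how to do efficiently. The second estimator needs only forward simulation. It works for any order $r$, with $\Psi$ injective. Its features are constant multiples of
\begin{equation}\label{eq:features}
\mathbf 1\{|\xi|\le8\sqrt d/\eps\}\ \mathrm{He}_\gamma(\xi)\ \E[(x_t)^\alpha\mid x_0=x],\qquad \xi=\Psi^{-1}(x).
\end{equation}
Here $\mathrm{He}_\gamma$ is an orthonormal Hermite polynomial of degree at most $\nu$, $(x_t)^\alpha$ is a monomial of degree at most $m$, and $t$ ranges over $K$ times in $(0,t_0]$. The parameters $K,m,\nu$ are polylogarithmic and are specified in Appendix~\ref{app:alg}. The moments are approximated by Euler--Maruyama rollouts, which never consult the safe set. The coefficients are fitted to the labels by projected stochastic gradient descent on the squared loss.

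For both estimators, the same features serve every safe set and every horizon.

\section{Performance Analysis}

We first show that a learner without the model can need exponentially many trajectories. We then find the sample complexity with the model, and finally bound the running time. In both lower bounds the learner may be randomized and may choose its initial states adaptively.

\begin{theorem}[Without the model]\label{thm:free}
Let $r=1$, $\ell=L$, $\mu=\cN(0,vI)$ and $T>t_0$, and let the constants depend also on $T$. For $1\le k\le d-3$ and $\eta_0>0$, there are a half-space $\safe$ and a finite family of drifts with the following property. Each drift satisfies Assumption~\ref{ass}, $\eta\le\eta_0$ and $|f(0)|\le C(k^{3/2}+\eta_0^{-2})$. If a learner knows $\safe$, observes $N$ complete trajectories on $[0,T]$, and attains $\E\|\hat F-F(\cdot,T)\|_\mu\le ck^{-3/2}$ for every drift in the family, then
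\[
N\ge c\binom{d+k-3}{k}-C .
\]
In particular, $k=d-3$ gives $N\ge c2^d-C$.
\end{theorem}

For $r=1$, the rate with the model is governed by
\begin{equation}\label{eq:rho}
\rho=\Big(1+\frac{\sigma^2}{v}\int_0^{t_0}e^{-2\ell t}\,dt\Big)^{-1/2}.
\end{equation}

\begin{theorem}[With the model]\label{thm:upper}
Let $r=1$ and $k\ge1$. For a suitable $J\le Ck^2$, the space $V$ in \eqref{eq:V} has dimension $M\le(Ckd)^k$, and
\begin{equation}\label{eq:rank}
\inf_{u\in V}\|P_{t_0}g-u\|_\mu\le2\rho^{k+1}\|g\|_{L^2(\mu_{t_0})}\qquad\text{for all }g\in L^2(\mu_{t_0}).
\end{equation}
For every closed safe set, the projection estimator satisfies
\begin{equation}\label{eq:upper}
\Big(\E\sup_{T\ge t_0}\|\hat F(\cdot,T)-F(\cdot,T)\|_\mu^2\Big)^{1/2}\le\eta+\rho^{k+1}+4\sqrt{M/N},
\end{equation}
where the supremum runs over the horizons for which labels are observed.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
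Let $r=1$, $\mu=\cN(0,vI)$, $T>t_0$, $k\ge1$, $d\ge k^2+3$ and $\eta_0>0$. There are an affine drift with $\nabla f=\ell I$ and a finite family of closed safe sets, each with $\eta\le\eta_0$, with the following property. If a physics-informed learner uses $N$ labels at horizon $T$ and attains $\E\|\hat F-F(\cdot,T)\|_\mu\le\rho^{k+1}/40$ for every set in the family, then
\[
N\ge\frac1{32}\binom{d+k-3}{k}-4 .
\]
\end{theorem}

\begin{corollary}[Exact exponent]\label{cor:exact}
Fix $r=1$, $(L,\ell,\sigma,v,t_0)$ and $T>t_0$. Let $N_*(d,\eps)$ be the least $N$ such that, for each $(f,\Psi)$ satisfying Assumption~\ref{ass}, some physics-informed learner with $N$ labels has $\E\|\hat F-F(\cdot,T)\|_\mu\le\eps$ for all closed safe sets with $\eta\le\eps/3$. Then \eqref{eq:main} holds. Moreover, $N_*\le d^{C\log(1/\eps)}$ whenever $d\ge2$ and $e^{-d}\le\eps\le1/2$.
\end{corollary}

\begin{theorem}[Quasi-polynomial time]\label{thm:alg}
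Consider a system of any fixed order $r$, with $\Psi$ injective. Let $0<\eps\le1/2$ and $\Lambda=(d+1+|f(0)|+|\Psi(0)|)/\eps$. For every closed safe set and every $T\ge t_0$, the moment estimator satisfies
\[
\big(\E\|\hat F-F(\cdot,T)\|_\mu^2\big)^{1/2}\le\eta+\eps .
\]
Its number of labels, training time and evaluation time are at most $\exp\big(C(\log\Lambda)^{8r^2}\big)$. Time counts arithmetic operations, Gaussian draws, and evaluations of $f$ and $\Psi^{-1}$.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Theorems~\ref{thm:free} and~\ref{thm:upper} say that the model lowers the exponent of $d$ from at least order $\eps^{-2/3}$ to order $\log(1/\eps)$. The upper bounds apply to the same systems on which the learner without the model fails. For those systems, knowing the dynamics is far more useful than knowing the safe set.

Inequality \eqref{eq:rank} is a comparison with linear systems. For $f(x)=\ell x$ and $\mu=\cN(0,vI)$, the singular values of $P_{t_0}$ are $\rho^j$ with multiplicity $\binom{d+j-1}{j}$. No space of dimension $o(d^{k+1})$ can then improve on $\rho^{k+1}$. Every nonlinear system attains this value, up to a factor $2$, with $O_k(d^k)$ functions. Feedback that lowers $\ell$ also lowers $\rho$, and hence the exponent.

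Some restriction on early failure is necessary. In Theorem~\ref{thm:lower}, take $k=\lfloor\sqrt{d-3}\rfloor$ and let $t_0\to0$. Over unrestricted safe sets, error $1/80$ then requires $e^{\Omega(\sqrt d)}$ labels even with the model.

For isotropic Gaussian initial laws, Appendix~\ref{app:grad} converts either estimator into an estimator of the gradient of the delayed risk.

\section{Conclusion}

In this paper, we quantified the value of a physics model for learning risk in high dimension. For Lipschitz systems with additive isotropic noise, a Lipschitz image of a Gaussian as initial law, and unlikely early failure, the model reduces the sample complexity at error $cd^{-3/2}$ from exponential to quasi-polynomial. Moments of short rollouts give a quasi-polynomial time algorithm.

The guarantees concern absolute error averaged over the initial law, for one value of the system parameters. They apply to the two estimators of Section~\ref{sec:method}, and not to the training of a neural network. The constants are large when the noise is small relative to the initial spread. The moment estimator uses more labels than the optimum in \eqref{eq:main}. Attaining that optimum efficiently, and allowing state-dependent noise, remain open.

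\appendix

\section{Proof of Theorems}\label{app:proofs}

We begin with notation and a standard lemma. Let $\mathbb H$ be the Cameron--Martin space of the Gaussian input, and let $D$ be the Malliavin derivative \citep{nualart2006}. For random variables, $\|\cdot\|$ is the $L^2$ norm. Given a finite-dimensional subspace $\cE\subset\mathbb H$, let $Z$ be the standard Gaussian vector of coordinates along $\cE$. Let $D_\cE$ and $D_\perp$ be the components of $D$ in $\cE$ and $\cE^\perp$. Let $\Pi_k=\Pi_k^\cE$ be the orthogonal projection onto polynomials in $Z$ of degree at most $k$, applied to vectors coordinatewise.

The Ornstein--Uhlenbeck operator $U_a$ is the conditional expectation between standard Gaussian vectors with correlation $a$. It multiplies Hermite polynomials of degree $j$ by $a^j$. We call a function \emph{regular} if it is smooth and it and all its derivatives grow at most polynomially. Under Assumption~\ref{ass}, $P_t$ preserves regularity.

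\begin{lemma}\label{lem:gauss}
If $G$ and $DG$ are square integrable and $k\ge1$, then
\[
\|(I-\Pi_k)G\|^2\le\frac{\|(I-\Pi_{k-1})D_\cE G\|^2}{k+1}+\|D_\perp G\|^2,
\qquad \|\Pi_{k-1}D_\cE G\|^2\le k\|\Pi_kG\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\bar G(Z)=\E[G\mid Z]$. The Gaussian Poincar\'e inequality, applied conditionally on $Z$, gives $\|G-\bar G\|\le\|D_\perp G\|$. Also $\nabla\bar G=\E[D_\cE G\mid Z]$. If $G_j$ is the Hermite component of $\bar G$ of degree $j$, then $\nabla G_j$ is the component of $\nabla\bar G$ of degree $j-1$, and $\|\nabla G_j\|^2=j\|G_j\|^2$. Summing over $j>k$ gives the first claim, and summing over $j\le k$ gives the second.
\end{proof}

\subsection{Sample complexity with the model}

Here $r=1$ and $\mathbb H=\R^d\oplus L^2([0,t_0];\R^d)$. Let $\cE$ be the sum of $\R^d$ and the functions that are constant on each of the $J$ cells. Its coordinate vector is the vector $Z$ of Section~\ref{sec:method}.

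\begin{lemma}\label{lem:mehler}
Let $\kappa=\big(\frac1{k+1}+\frac CJ\big)^{-1}$ for a sufficiently large $C$. Every $g\in L^2(\mu_{t_0})$ satisfies
\[
\|P_{t_0}g\|_\mu^2\le\|\Pi_kg(x_{t_0})\|^2+\rho^{2\kappa}\|(I-\Pi_k)g(x_{t_0})\|^2 .
\]
\end{lemma}

\begin{proof}
Both sides are continuous on $L^2(\mu_{t_0})$, so we may take $g$ smooth and compactly supported. Put $h_t=P_{t_0-t}g$ and $H_t=h_t(x_t)$. Then $H$ is a martingale with $dH_t=\sigma\nabla h_t(x_t)\cdot dw_t$. Thus $a(t)=\|H_t\|^2$ satisfies
\begin{equation}\label{eq:energy}
a'(t)=\sigma^2\|\nabla h_t(x_t)\|^2 .
\end{equation}
Let $b=\|\Pi_kH_{t_0}\|^2$. Let $\cE_t\subset\cE$ be the subspace that uses $\xi$ and the cells completed by time $t$. Polynomials in its coordinates are known at time $t$, so the martingale property gives
\begin{equation}\label{eq:lowpart}
\|\Pi_k^{\cE_t}H_t\|^2=\|\Pi_k^{\cE_t}H_{t_0}\|^2\le b .
\end{equation}

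Let $\mathcal J_{t,s}=\partial x_t/\partial x_s$ be the Jacobian of the flow. By Gr\"onwall's inequality, $\|\mathcal J_{t,s}\|_{\rm op}\le e^{\ell(t-s)}$ and $\|\mathcal J_{t,s}-I\|_{\rm op}\le e^{L(t-s)}-1$. The derivative $DH_t$ has component $\nabla\Psi^\top\mathcal J_{t,0}^\top\nabla h_t(x_t)$ along $\xi$. Its component at time $s$ is $D_sH_t=\sigma\mathcal J_{t,s}^\top\nabla h_t(x_t)$ for $s\le t$, and zero for $s>t$. Hence
\[
|DH_t|_{\mathbb H}^2\le v_t|\nabla h_t(x_t)|^2,\qquad v_t=e^{2\ell t}\Big(v+\sigma^2\int_0^te^{-2\ell s}ds\Big).
\]

Next we bound the distance from $DH_t$ to $\cE_t$. Let $\delta=t_0/J$. If $s$ lies in a completed cell with left endpoint $s'$, then $D_{s'}H_t=\mathcal J_{s,s'}^\top D_sH_t$. Therefore $|D_{s'}H_t-D_sH_t|\le(e^{L\delta}-1)|D_sH_t|$. Approximate $D_sH_t$ by $D_{s'}H_t$ on completed cells and by zero on the unfinished cell. Since $v_t\ge c$, this gives
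\[
\operatorname{dist}(DH_t,\cE_t)^2\le\big((e^{L\delta}-1)^2v_t+\sigma^2\delta e^{2L\delta}\big)|\nabla h_t(x_t)|^2\le\frac CJ\,v_t|\nabla h_t(x_t)|^2 .
\]
Lemma~\ref{lem:gauss} for $\cE_t$, together with \eqref{eq:lowpart} and \eqref{eq:energy}, now yields
\[
a(t)-b\le\|(I-\Pi_k^{\cE_t})H_t\|^2\le\frac{v_t}{\kappa}\|\nabla h_t(x_t)\|^2=\frac{v_t}{\kappa\sigma^2}\,a'(t).
\]
So $(a(t)-b)\exp(-\kappa\int_0^t\sigma^2v_s^{-1}ds)$ is nondecreasing. Finally, $\sigma^2/v_t$ is the derivative of $\log(v+\sigma^2\int_0^te^{-2\ell s}ds)$, so its integral over $[0,t_0]$ is $2\log(1/\rho)$. Thus $a(0)-b\le\rho^{2\kappa}(a(t_0)-b)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\kappa\ge k+1-C(k+1)^2/J$ and $\log(1/\rho)\le C$. Hence some $J\le Ck^2$ gives $\rho^\kappa\le2\rho^{k+1}$. For this choice,
\[
M\le\binom{(J+1)d+k}{k}\le(Ckd)^k .
\]
Write $g=g_1+g_2$ with $g_1\in\mathcal W$ and $g_2\perp\mathcal W$ in $L^2(\mu_{t_0})$. Then $\E[g_2(x_{t_0})q(Z)]=0$ for all $q$ of degree at most $k$, so $\Pi_kg_2(x_{t_0})=0$. Since $P_{t_0}g_1\in V$, Lemma~\ref{lem:mehler} applied to $g_2$ proves \eqref{eq:rank}.

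The space $V$ contains the constants. Apply \eqref{eq:rank} to $g-\frac12$, with $g$ from \eqref{eq:markov}. It follows that $F(\cdot,T)$ is within $\eta+\rho^{k+1}$ of its orthogonal projection onto $V$, for every $T\ge t_0$.

Write $\varphi=(\varphi_1,\dots,\varphi_M)$. The distance from $\hat F(\cdot,T)$ to that projection is the Euclidean norm of the centered empirical mean of $\varphi(x^{(i)})Y_i(T)$. By symmetrization with independent signs $\epsilon_i$, its expected squared supremum is at most
\[
\frac4{N^2}\,\E\sup_T\Big|\sum_i\epsilon_i\varphi(x^{(i)})Y_i(T)\Big|^2 .
\]
Condition on the trajectories and order them by failure time. Each sum above is then a partial sum of one martingale. By Doob's inequality, the display is at most $16\,\E|\varphi(x_0)|^2/N=16M/N$. The triangle inequality gives \eqref{eq:upper}.
\end{proof}

\subsection{The quasi-polynomial time algorithm}\label{app:alg}

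We need a gradient estimate and a polynomial approximation result. The first uses the known coupling argument of \citet{guillin2012}.

\begin{lemma}\label{lem:grad}
For a system of order $r$, a regular function $h$ and $0<\delta\le1$,
\[
|\nabla P_\delta h|^2\le C\delta^{1-2r}P_\delta(h^2).
\]
The constant depends only on $(L,\sigma,r)$.
\end{lemma}

\begin{proof}
Fix a unit vector $e=(e^1,\dots,e^r)$. Let $\phi$ be the vector polynomial of degree at most $2r-1$ with $\phi^{(i-1)}(0)=e^i$ and $\phi^{(i-1)}(\delta)=0$ for $1\le i\le r$. By scaling, $|\phi^{(j)}|\le C\delta^{-j}$ on $[0,\delta]$ for $j\le r$. Put $\bar\phi=(\phi,\dots,\phi^{(r-1)})$.

Let $x_t$ start at $x$. For $\theta>0$, the process $x_t+\theta\bar\phi_t$ starts at $x+\theta e$ and equals $x_\delta$ at time $\delta$. It solves \eqref{eq:chain} with $dw_t$ replaced by $dw_t+u_t\,dt$, where
\[
\sigma u_t=\theta\phi^{(r)}_t+f(x_t)-f(x_t+\theta\bar\phi_t),\qquad|u_t|\le C\theta\delta^{-r}.
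\]
By Girsanov's theorem, $P_\delta h(x+\theta e)=\E[\mathcal L_\theta h(x_\delta)]$ for a density with $\E(\mathcal L_\theta-1)^2\le\exp(C\theta^2\delta^{1-2r})-1$. Subtract $P_\delta h(x)$, apply the Cauchy--Schwarz inequality, divide by $\theta$, and let $\theta\to0$.
\end{proof}

The next lemma shows that polynomial approximation survives a small Lipschitz perturbation of a Gaussian vector. The perturbation may still have Euclidean norm of order $\sqrt d$, so the perturbed law need not be close to the Gaussian one in total variation.

\begin{lemma}\label{lem:poly}
Let $\dim\cE=d$ and $m\ge1$. Let $X=Z+a$, where $a$ is an $\R^d$-valued function of the whole Gaussian input with $\|Da\|_{\rm op}\le\beta\le m^{-3/2}/40$. Then:
\begin{enumerate}
\item[(i)] $\|\nabla p(X)\|\le3\sqrt m\,\|p(X)\|$ for every polynomial $p$ of degree at most $m$.
\item[(ii)] For every regular $h$ there is a polynomial $p$ of degree at most $m$ with
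\[
\|h(X)-p(X)\|\le\tfrac18\|h(X)\|+2m^{-1/2}\|\nabla h(X)\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For regular $h$, the chain rule gives
\begin{equation}\label{eq:chainrule}
|D_\cE[h(X)]-\nabla h(X)|\le\beta|\nabla h(X)|,\qquad|D_\perp[h(X)]|\le\beta|\nabla h(X)| .
\end{equation}
For $0\le j\le m$ put $\lambda_j=5\beta j\sqrt m\le1/8$. We prove by induction on $j$ that
\begin{equation}\label{eq:angle}
\|(I-\Pi_j)p(X)\|\le\lambda_j\|\Pi_jp(X)\|\qquad\text{whenever }\deg p\le j .
\end{equation}
This is clear for $j=0$. Let $j\ge1$, $\deg p\le j$ and $A=\|\Pi_{j-1}\nabla p(X)\|$. Apply the induction hypothesis to each partial derivative of $p$ and sum the squares. This gives $\|(I-\Pi_{j-1})\nabla p(X)\|\le\lambda_{j-1}A$, and hence $\|\nabla p(X)\|\le2A$. By Lemma~\ref{lem:gauss} and \eqref{eq:chainrule},
\begin{align*}
\sqrt j\,\|\Pi_jp(X)\|&\ge(1-2\beta)A,\\
\sqrt j\,\|(I-\Pi_j)p(X)\|&\le(\lambda_{j-1}+2\beta+2\beta\sqrt j)A\le(\lambda_j-\beta\sqrt m)A\le\lambda_j(1-2\beta)A .
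\end{align*}
This proves \eqref{eq:angle}. For $j=m$, the first line and $\|\nabla p(X)\|\le2A$ give (i).

Now consider the linear map $p\mapsto\Pi_mp(X)$, from polynomials of degree at most $m$ to polynomials in $Z$ of degree at most $m$. If $\Pi_mp(X)=0$, then $p(X)=0$ by \eqref{eq:angle}. By (i), all derivatives of $p$ then vanish at $X$, so $p=0$. The two spaces have the same finite dimension, so the map is onto.

Choose $p$ with $\Pi_mp(X)=\Pi_mh(X)$. Then
\[
\|h(X)-p(X)\|\le\|(I-\Pi_m)p(X)\|+\|(I-\Pi_m)h(X)\| .
\]
The first term is at most $\|h(X)\|/8$ by \eqref{eq:angle}. By Lemma~\ref{lem:gauss} and \eqref{eq:chainrule}, the second is at most $((1+\beta)m^{-1/2}+\beta)\|\nabla h(X)\|$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Set
\[
K=\lceil\log_2(8/\eps)\rceil,\quad m=\lceil C_1K^{2r-1}\rceil,\quad s=c_2m^{-3/2},\quad\theta=s^{r+1/2},\quad\nu=\lceil C_3m\theta^{-2}\log\Lambda\rceil .
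\]
The constants $C_1$, $c_2<\min(1,t_0)$ and $C_3\ge1$ are chosen below, in this order. All of $K,m,1/s,\nu$ are at most $\Lambda^C$. Put $u_j=\frac12+\frac j{2K}$ for $0\le j\le K$. The times in \eqref{eq:features} are $su_0,\dots,su_{K-1}$. In Steps 1--4, $g:\R^d\to[0,1]$ is regular.

\medskip\noindent\emph{Step 1: rescaling and conditioning.}
Let $S=\sigma\operatorname{diag}(s^{r-1/2}I,\dots,s^{3/2}I,s^{1/2}I)$ and $X_u=S^{-1}x_{su}$ for $u\in[0,1]$. Then $X$ is a system of order $r$ with unit noise and drift $\tilde f=s^{1/2}\sigma^{-1}f(S\,\cdot)$. The Lipschitz constant of $\tilde f$ is at most $Ls$. Denote the semigroup of $X$ by $Q_u$.

Write the system as $dX=(\mathsf AX+\mathsf B\tilde f(X))du+\mathsf B\,dW$, where $\mathsf A$ is the block shift and $\mathsf B$ embeds the last block. Then
\[
X_u=\int_0^ue^{\mathsf A(u-t)}\mathsf B\,dW_t+a_u,\qquad a_u=e^{\mathsf Au}X_0+\int_0^ue^{\mathsf A(u-t)}\mathsf B\tilde f(X_t)\,dt .
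\]
The covariance $\Gamma_u$ of the Gaussian term is the controllability Gramian of a scalar chain of $r$ integrators, tensored with the identity. Hence $cI\preceq\Gamma_u\preceq CI$ for $u\in[\frac12,1]$.

Represent $\xi=\sqrt{1-\theta^2}\,\zeta+\theta\omega$ with independent standard Gaussian vectors $\zeta$ and $\omega$, and condition on $\zeta$. The remaining Gaussian input is $(\omega,W)$. With respect to it, $\|DX_0\|_{\rm op}\le\theta\sqrt v\,\|S^{-1}\|_{\rm op}\le Cs$. Gr\"onwall's inequality gives $\|DX_u\|_{\rm op}\le C$, and therefore $\|Da_u\|_{\rm op}\le Cs$. For small $c_2$, Lemma~\ref{lem:poly} thus applies to $\Gamma_u^{-1/2}X_u$, for every $\zeta$ and every $u\in[\frac12,1]$.

\medskip\noindent\emph{Step 2: halving the error $K$ times.}
Let $\|\cdot\|_j$ be the $L^2$ norm for the law of $X_{u_j}$ given $\zeta$. Start from $e_K=(P_{t_0-s}g)(S\,\cdot)$, so that $\|e_K\|_K\le1$ and $Q_1e_K(X_0)=P_{t_0}g(x_0)$. For $j=K-1,\dots,0$, define
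\[
h_j=Q_{1/(2K)}e_{j+1},\qquad e_j=h_j-p_j,
\]
where $p_j$ is the orthogonal projection of $h_j$, for $\|\cdot\|_j$, onto polynomials of degree at most $m$. All these functions are regular. By Jensen's inequality and Lemma~\ref{lem:grad},
\[
\|h_j\|_j\le\|e_{j+1}\|_{j+1},\qquad\|\nabla h_j\|_j\le CK^{r-1/2}\|e_{j+1}\|_{j+1}.
\]
Lemma~\ref{lem:poly}(ii) then gives
\[
\|e_j\|_j\le\big(\tfrac18+Cm^{-1/2}K^{r-1/2}\big)\|e_{j+1}\|_{j+1}\le\tfrac12\|e_{j+1}\|_{j+1}
\]
for large $C_1$. The constant $C$ here does not depend on $s$. In particular $\|p_j\|_j\le1$ and $\|e_0\|_0\le2^{-K}$.

The identities $Q_{u_{j+1}}e_{j+1}=Q_{u_j}p_j+Q_{u_j}e_j$ telescope. Write $p_j(X)=\sum_{|\alpha|\le m}b_{j\alpha}(\zeta)X^\alpha$ and $M_{j\alpha}(x)=\E[X_{u_j}^\alpha\mid x_0=x]$. The coefficients are measurable in $\zeta$, since they solve nonsingular linear systems with measurable entries. Averaging over $\zeta$, we obtain
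\begin{equation}\label{eq:local}
\Big\|P_{t_0}g(x_0)-\sum_{j<K,\,|\alpha|\le m}b_{j\alpha}(\zeta)M_{j\alpha}(x_0)\Big\|\le2^{-K}\le\eps/8 .
\end{equation}

\medskip\noindent\emph{Step 3: size of the coefficients.}
Iterating Lemma~\ref{lem:poly}(i) gives $\|\partial^\gamma p_j\|_j\le(C\sqrt m)^m$ for every multi-index $\gamma$. For a polynomial, Taylor's formula is exact:
\[
\partial^\alpha p_j(0)=\sum_\gamma\partial^{\alpha+\gamma}p_j(X_{u_j})\,(-X_{u_j})^\gamma/\gamma! .
\]
It has at most $(d+1)^m$ terms. Taking expectations given $\zeta$, we find
\[
|b_{j\alpha}(\zeta)|\le\big(C(d+1)\sqrt m\big)^m\,\E\big[(1+|X_{u_j}|)^{2m}\mid\zeta\big]^{1/2}.
\]
For a trajectory started at $x$, Gr\"onwall's inequality bounds the $L^q$ norm of $x_t$, for $t\le1$ and $q\ge2$, by $C(|x|+|f(0)|+\sqrt{dq})$. Consequently,
\[
\|b_{j\alpha}\|\le\Lambda^{Cm},\qquad|M_{j\alpha}(x_0)|\le\Lambda^{Cm}\ \text{ on }\ \mathcal G=\{|\xi|\le8\sqrt d/\eps\}.
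\]
By Markov's inequality, $\pr(\mathcal G^c)\le\eps^2/64$.

\medskip\noindent\emph{Step 4: removing the conditioning.}
Take the conditional expectation given $\xi$ inside the norm in \eqref{eq:local}. This does not increase the norm, and it replaces $b_{j\alpha}(\zeta)$ by $(U_{\sqrt{1-\theta^2}}\,b_{j\alpha})(\xi)$. Multiplying the sum by $\mathbf 1_{\mathcal G}$ adds at most $\eps/8$ to the error, because $0\le P_{t_0}g\le1$. Truncating each smoothed coefficient at Hermite degree $\nu$ then adds at most
\[
K(d+1)^m\Lambda^{Cm}e^{-\nu\theta^2/2},
\]
which is at most $\eps/8$ for large $C_3$.

Let $\varphi(x)$ be the vector of features $\mathbf 1_{\mathcal G}\,\mathrm{He}_\gamma(\xi)M_{j\alpha}(x)$. For $|\gamma|\le\nu$ we have $|\mathrm{He}_\gamma(\xi)|\le(|\xi|+\sqrt\nu)^\nu$. So there is $R=\Lambda^{C\nu}$ that bounds both the number of features and $\sup_x|\varphi(x)|$, and such that
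\begin{equation}\label{eq:approx}
\min_{|b|\le R}\|P_{t_0}g-b\cdot\varphi\|_\mu\le3\eps/8 .
\end{equation}
The left side is continuous in $g\in L^2(\mu_{t_0})$. Hence \eqref{eq:approx} holds for all measurable $g:\R^d\to[0,1]$.

\medskip\noindent\emph{Step 5: simulation and regression.}
The drift is Lipschitz and the noise is additive. So, on $\mathcal G$, the Euler--Maruyama scheme with step $\delta$ approximates $X_{u_j}$ with $L^{2m}$ error at most $\Lambda^C\sqrt\delta$. An average over $n$ rollouts therefore estimates $M_{j\alpha}(x)$ with root-mean-square error at most $\Lambda^{Cm}(\sqrt\delta+n^{-1/2})$. With $n$ and $1/\delta$ of size $R^C$, we get a random vector $\hat\varphi(x)$ with
\[
\E|\hat\varphi(x)-\varphi(x)|^2\le\big(\eps/(8R)\big)^2 .
\]
We project it onto the ball of radius $R$, which does not increase the error. By \eqref{eq:markov} and \eqref{eq:approx}, some $b_*$ with $|b_*|\le R$ satisfies $\|b_*\cdot\hat\varphi(x_0)-F(x_0,T)\|\le\eta+\eps/2$.

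Use independent simulation noise for each training point. The loss $(b\cdot\hat\varphi-Y)^2$ is convex and $4R^3$-Lipschitz on $\{|b|\le R\}$. For a convex $G$-Lipschitz loss on this ball, the averaged iterate $\hat b$ of projected stochastic gradient descent, started at $0$ with step $R/(G\sqrt N)$, has expected excess loss at most $RG/\sqrt N$ \citep[Chapter 14]{ssbd2014}. Since $\E[Y\mid x_0,\hat\varphi]=F(x_0,T)$, the excess loss is a difference of squared distances to $F$.

Define $\hat F=\hat b\cdot\hat\varphi$, using one further independent draw of the simulation noise for all test states. Then
\[
\E\|\hat F-F(\cdot,T)\|_\mu^2\le(\eta+\eps/2)^2+4R^4/\sqrt N\le(\eta+\eps)^2
\]
for some $N\le R^C$. All costs are at most $R^C$, and
\[
\log R\le Cm^{3r+5/2}(\log\Lambda)^2\le C(\log\Lambda)^{(2r-1)(3r+5/2)+2}\le C(\log\Lambda)^{8r^2}.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

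Both lower bounds use the same family of cones. Write $x=(y,z)\in\R\times\R^n$ with $n=d-1\ge3$. We extend functions on the unit sphere of $\R^n$ to be constant along rays. Here $\langle\cdot,\cdot\rangle$ is the inner product for the standard Gaussian measure on $\R^n$. The space of spherical harmonics of degree $k$ has dimension
\[
D_k=\binom{n+k-2}{k}+\binom{n+k-3}{k-1}\ge\binom{d+k-3}{k}.
\]

\begin{lemma}\label{lem:pack}
There is a finite family $\mathcal S$ of at least $e^{D_k/32}/8$ functions, each the sign of a nonzero spherical harmonic of degree $k$, with the following property. For distinct $\chi,\chi'\in\mathcal S$ there is a function $\Theta$ of unit norm such that
\[
\langle U_a(\chi-\chi'),\Theta\rangle\ge\tfrac14\,a^{k+k^2/(d-3)}\qquad\text{for all }a\in(0,1].
\]
\end{lemma}

\begin{proof}
Let $\Theta_1,\dots,\Theta_{D_k}$ be an orthonormal basis of the harmonics of degree $k$, so that $\sum_i\Theta_i^2\equiv D_k$. For $b\sim\cN(0,I/D_k)$ put $p_b=\sum_ib_i\Theta_i$. At each point, $p_b$ is a standard Gaussian variable. Let $u_b=(\langle\operatorname{sign}p_b,\Theta_i\rangle)_i$. Then $|u_b|\le1$ and $u_b\cdot b=\|p_b\|_{L^1}$.

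The variable $\Xi=u_b\cdot b-|b|/4$ satisfies $\E\Xi\ge\sqrt{2/\pi}-1/4$ and $|\Xi|\le3|b|/4$. By the Cauchy--Schwarz inequality, $\E\Xi\le\frac14+\frac34\pr(\Xi\ge\frac14)^{1/2}$. Hence $\pr(\Xi\ge\frac14)\ge\frac18$.

Take a maximal $\frac14$-separated subset of $\{u_b:b\ne0\}$, and let $\mathcal S$ consist of one sign function for each of its members. If $\Xi\ge\frac14$, then a member $u$ within $\frac14$ of $u_b$ satisfies $u\cdot b\ge\frac14$. For a fixed $u$, this has probability at most $e^{-D_k/32}$. A union bound gives $|\mathcal S|\ge e^{D_k/32}/8$.

For distinct $\chi,\chi'$, let $\Theta$ be the normalized projection of $\chi-\chi'$ onto the harmonics of degree $k$. Then $\langle\chi-\chi',\Theta\rangle\ge\frac14$. The symmetric form $\langle U_a\cdot,\cdot\rangle$ on functions on the sphere is rotation invariant. By Schur's lemma, its operator acts on the harmonics of degree $k$ as a scalar, so
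\[
\langle U_a(\chi-\chi'),\Theta\rangle=\langle U_a\Theta,\Theta\rangle\,\langle\chi-\chi',\Theta\rangle .
\]
The mean Hermite degree of $\Theta$ is its Gaussian Dirichlet energy,
\[
\E|\nabla\Theta|^2=k(k+n-2)\,\E|z|^{-2}=k+\frac{k^2}{n-2}.
\]
Jensen's inequality gives $\langle U_a\Theta,\Theta\rangle\ge a^{k+k^2/(n-2)}$.
\end{proof}

We also use the standard reduction to testing. Suppose finitely many risk maps are pairwise at distance at least $\delta$, and a learner has expected error at most $\delta/4$ for each. By Markov's inequality, the map nearest to $\hat F$ is the true one with probability at least $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f(y,z)=(\ell y+\kappa,\ell z)$ with $\kappa$ large, so that $y$ acts as a clock. Let $\rho_1$ be \eqref{eq:rho} with $t_1$ in place of $t_0$. Choose $t_1\in(t_0,T)$ with $\rho_1^{k+1}/8>\rho^{k+1}/10$. For $\chi\in\mathcal S$, let the unsafe set be the open set
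\[
\{(y,z):\ |y-y_*|<1,\ z\ne0,\ \chi(z)=1\},\qquad y_*=\kappa\int_0^{t_1}e^{\ell t}dt .
\]

We have $y_t-y_*=\kappa\int_{t_1}^te^{\ell u}du+\tilde y_t$, where $\tilde y$ is continuous and does not depend on $\kappa$. Hence, almost surely, the set of $t\in[0,T]$ with $|y_t-y_*|<1$ is nonempty for large $\kappa$ and shrinks to $\{t_1\}$. Also, $\chi$ is almost surely constant near $z_{t_1}$. After normalization, $z_0$ and $z_{t_1}$ are standard Gaussian vectors with correlation $\rho_1$. By dominated convergence, as $\kappa\to\infty$,
\[
\eta\to0,\qquad F((y,z),T)\to\tfrac12+\tfrac12(U_{\rho_1}\chi)(z/\sqrt v)\quad\text{in }L^2(\mu).
\]

Since $k^2\le d-3$, Lemma~\ref{lem:pack} shows that the limits are pairwise at distance at least $\rho_1^{k+1}/8$. The family is finite, so one value of $\kappa$ gives $\eta\le\eta_0$ for all its members and separation $\rho^{k+1}/10$.

The learner therefore identifies a uniformly random $\chi$ with probability at least $1/2$. Given its internal randomness and any randomly drawn initial states, it has at most $2^N$ possible outputs. Its success probability is thus at most $2^N/|\mathcal S|$. Hence $N\ge\log_2|\mathcal S|-1\ge D_k/32-4$.
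\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
In Theorem~\ref{thm:upper}, take $k=\lceil\log(3/\eps)/\log(1/\rho)\rceil$. This gives
\[
N_*\le\lceil144(Ckd)^k/\eps^2\rceil .
\]
The last claim follows, since $k\le Cd$ when $\eps\ge e^{-d}$.

In Theorem~\ref{thm:lower}, take $k=\lfloor\log(1/(40\eps))/\log(1/\rho)\rfloor-1$ and $\eta_0=\eps/3$. In the regime of \eqref{eq:main}, the hypotheses eventually hold, and
\[
N_*\ge\tfrac1{32}\big((d-3)/k\big)^k-4 .
\]
Both choices of $k$ equal $(1+o(1))\log(1/\eps)/\log(1/\rho)$ and satisfy $\log k=o(\log d)$. Taking logarithms proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
This time we hide the cone in the drift. Let $0<\alpha\le\min(1,L\sqrt v)$ and $\kappa\ge2$. For $\chi\in\mathcal S$ and $Z\sim\cN(0,I_n)$, define
\[
\psi_\chi(z)=\frac{\alpha}{\sqrt k}\,\E\chi\big(z+\sqrt{v/k}\,Z\big),\qquad f_\chi(y,z)=(\kappa+\psi_\chi(z),0),\qquad\safe=\{y\le\kappa T\}.
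\]
Then $\psi_\chi$ is smooth with bounded derivatives, $|\psi_\chi|\le\alpha/\sqrt k\le1$, and $|\nabla\psi_\chi|\le\alpha/\sqrt v\le L$.

Let $w^1$ be the first coordinate of $w$, and put $\tilde y_t=y_0+\int_0^t\psi_\chi(z_u)du+\sigma w^1_t$. Failure by time $T$ means $\max_{t\le T}(\tilde y_t-\kappa(T-t))>0$. This maximum lies between $\tilde y_T$ and $\tilde y_T+\Xi$, where
\[
\Xi=\max_{t\le T}\big(\sigma(w^1_t-w^1_T)-(\kappa-1)(T-t)\big),\qquad\E\Xi\le\frac{\sigma^2}{2(\kappa-1)} .
\]
Failure by time $t_0$ requires $\max_{t\le t_0}\tilde y_t>\kappa(T-t_0)$. By Markov's inequality, $\eta^2\le\E F(x_0,t_0)\le C/\kappa$.

Let $G_\chi(z)$ be the average of $F((y_0,\sqrt v\,z),T)$ over $y_0\sim\cN(0,v)$. The variable $y_0$ has a bounded density and is independent of $z_0$ and $w$. Hence, uniformly in $z$,
\[
G_\chi(z)=\E\Big[\Phi\Big(\frac{1}{\sqrt{v+\sigma^2T}}\int_0^T\psi_\chi(z_t)\,dt\Big)\ \Big|\ z_0=\sqrt v\,z\Big]+O(1/\kappa),
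\]
where $\Phi$ is the standard normal distribution function. Since $\chi$ is constant along rays,
\[
\E[\psi_\chi(z_t)\mid z_0=\sqrt v\,z]=\frac\alpha{\sqrt k}(U_{a_t}\chi)(z),\qquad a_t=\Big(1+\frac1k+\frac{\sigma^2t}v\Big)^{-1/2}.
\]

Now use $\Phi(u)=\frac12+u/\sqrt{2\pi}+O(|u|^3)$ and Lemma~\ref{lem:pack}, noting that $k+k^2/(d-3)\le2k$. For $\chi\ne\chi'$,
\[
\langle G_\chi-G_{\chi'},\Theta\rangle\ge\frac{c\alpha}{\sqrt k}\int_0^Ta_t^{2k}dt-\frac{C\alpha^3}{k^{3/2}}-\frac C\kappa .
\]
We have $a_t^{2k}\ge\exp(-1-k\sigma^2t/v)$, so the integral is at least $c/k$. Choose $\alpha$ to be a small constant, and then $\kappa=C(k^{3/2}+\eta_0^{-2})$ with $C$ large. The right side is then at least $ck^{-3/2}$, and $\eta\le\eta_0$. By Jensen's inequality, the risk maps are also $ck^{-3/2}$-separated in $L^2(\mu)$.

A learner with a quarter of this error identifies a uniformly random $\chi$ with probability at least $1/2$. By Girsanov's theorem, from any initial state, the law of one trajectory has relative entropy at most $T/(2\sigma^2)$ with respect to the law with $\psi=0$. By the chain rule, $N$ adaptively started trajectories carry mutual information at most $NT/(2\sigma^2)$ about $\chi$. Fano's inequality gives
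\[
\tfrac12\log|\mathcal S|\le\frac{NT}{2\sigma^2}+\log2,
\]
so $N\ge cD_k-C$. For $k=d-3$ we have $D_k\ge\binom{2d-6}{d-3}\ge2^{d-3}$.
\end{proof}

\section{Additional Theorems}\label{app:grad}

\begin{theorem}[Gradient of the delayed risk]\label{thm:gradient}
Consider a system of order $r$ with $\mu=\cN(\bar x,vI)$, and let $U_a$ act in the variable $(x-\bar x)/\sqrt v$. Suppose that $T\ge t_0$, $\eta\le\eps\le c$ and $\E\|\hat F-F(\cdot,T)\|_\mu\le\eps$. Put $\delta=\eps^{2/(2r+3)}$ and $\alpha=\delta^{2r+1}$. Then
\[
\E\|\nabla U_{1-\alpha}\hat F-\nabla F_*(\cdot,T)\|_\mu\le C\eps^{2/(2r+3)} .
\]
\end{theorem}

\begin{proof}
Write $U=U_{1-\alpha}$. Hermite expansion gives
\[
\|\nabla Uh\|_\mu\le C\alpha^{-1/2}\|h\|_\mu,\qquad\|h-Uh\|_\mu\le C\alpha^{1/2}\|\nabla h\|_\mu,\qquad\nabla Uh=(1-\alpha)U\nabla h .
\]
Let $u=P_{t_0}g$ with $g:\R^d\to[0,1]$ regular. For small $c$ we have $\delta\le\min(1,t_0/2)$. By Lemma~\ref{lem:grad}, both $u$ and $h=P_{t_0-\delta}g$ have gradients bounded by $C$.

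Differentiating the flow gives $\nabla u(x)=\E[\mathcal J_{\delta,0}^\top\nabla h(x_\delta)\mid x_0=x]$, with $\|\mathcal J_{\delta,0}-I\|_{\rm op}\le C\delta$. Thus the vector field $G=P_\delta\nabla h$ satisfies $|\nabla u-G|\le C\delta$. Applying Lemma~\ref{lem:grad} to each coordinate and summing,
\[
\sum_i|\nabla G_i|^2\le C\delta^{1-2r}P_\delta|\nabla h|^2\le C\delta^{1-2r}.
\]
Therefore
\[
\|\nabla Uu-\nabla u\|_\mu\le C\alpha+2\|\nabla u-G\|_\mu+\|UG-G\|_\mu\le C(\alpha+\delta+\alpha^{1/2}\delta^{1/2-r})\le C\delta .
\]
This extends to measurable $g:\R^d\to[0,1]$ by approximation in $L^2(\mu_{t_0})$ and weak convergence of the uniformly bounded gradients. In particular, it holds for $u=F_*(\cdot,T)$. Finally, \eqref{eq:markov} gives
\[
\E\|\nabla U(\hat F-F_*(\cdot,T))\|_\mu\le C\alpha^{-1/2}\eps=C\delta .\qedhere
\]
\end{proof}

Theorem~\ref{thm:gradient} says that gradient accuracy costs only a fixed power of the value accuracy, with no further factor of $d$. The gradient of the delayed risk can therefore also be learned at quasi-polynomial cost, provided $\eta$ is correspondingly small. We make no such claim for $\nabla F$ itself, which can be singular at the boundary of an arbitrary safe set.

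\end{document}
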